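\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb E}
\newcommand{\Rp}{\mathbb R_+}
\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bR}{\mathbf R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\Hn}{\mathcal H}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{On the optimal welfare of combinatorial auctions and cost sharing
under undominated Sybil strategies}
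\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under mild conditions, deterministic Sybil-proof mechanisms lose a linear factor in efficiency, both in combinatorial auctions and in cost sharing. For a single public excludable good, Mazorra proposed to tolerate false identities and to require good welfare in all undominated strategies. We carry out this program for many goods and risk-neutral agents with arbitrary monotone valuations. We give a prior-free randomized auction for $m\ge3$ items whose expected welfare is at least a $1/(\ee\log_2m)$ fraction of the optimum at every profile of undominated Sybil strategies. This is optimal up to a constant among anonymous auctions without positive transfers in which, as in ours, each dominated strategy is dominated by an undominated one.

The construction extends, with no deficit, to every monotone cost $C$ that depends only on the quantities supplied. Given a bound $n\ge3$ on the number of real agents, its expected welfare is at least $v(\bA)/(\ee\log_2n)-C(\bA)$ for every allocation $\bA$, where $v(\bA)$ is the total value of $\bA$. For subadditive costs and $\eps\in(0,1)$, another choice of parameters gives $(1-2\eps)v(\bA)-5\eps^{-2}\ln(n/\eps)\,C(\bA)$. In contrast, the VCG auction and the potential mechanism have unbounded loss. We do not address computational efficiency.
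\end{abstract}

\noindent\textbf{Keywords}: Sybil strategies, Combinatorial auctions, Cost sharing, Undominated strategies

\section{Introduction}

Suppose that an online community has to choose which of several services to fund and who may use each of them, or has to sell resources that buyers value in combination. Anyone can take part, under as many pseudonyms as she likes. With verified identities the designer has good tools. The VCG auction maximizes welfare, and the potential mechanism \cite{DO17} covers any subadditive cost while losing only a logarithmic factor in social cost. With pseudonyms, one participant can pose as a crowd in which no member is pivotal, and so control the outcome of either mechanism almost for free.

The usual response is to demand Sybil-proofness, also called false-name-proofness: an honest report under one name should be a dominant strategy. For deterministic mechanisms satisfying mild conditions, this costs a factor linear in the number of items in auctions \cite{Iwa10}, and linear in the number of agents in cost sharing \cite{Maz23}. Mazorra \cite{Maz23} suggested a different goal. Agents may use Sybils, provided that welfare is good whenever they avoid dominated strategies. His positive example is the Shapley value mechanism for one good, and he left combinatorial domains and general costs open. We answer two questions.
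\begin{enumerate}
\item Can any mechanism keep a useful welfare guarantee under undominated Sybil strategies, when there are many goods and valuations are arbitrary?
\item How much welfare is necessarily lost?
\end{enumerate}

Formally, agent $i$ has a private monotone valuation $v_i$ on bundles of $m$ goods. An allocation $\bA=(A_i)$ has value $v(\bA)=\sum_iv_i(A_i)$ and a public cost $C(\bA)\in[0,\infty]$, which is a monotone function of the quantities supplied. Infinite costs express scarcity, so auctions are a special case. Agents are risk neutral and can create any finite number of identities. We assume no prior, no equilibrium and no restriction on overbidding.

Our contributions are the following.
\begin{itemize}
\item The VCG auction and the potential mechanism have unbounded loss in this model. In particular the potential mechanism is not Sybil welfare invariant, which answers a question of \cite{Maz23} (Proposition \ref{prop:fail}).
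\item Every anonymous, possibly randomized, auction without positive transfers loses a factor $\Omega(\log m)$, provided that each dominated strategy is dominated by an undominated one (Theorem \ref{thm:lower}).
\item Our main result is a randomized mechanism with all these properties that matches the lower bound. Given a bound $n\ge3$ on the number of real agents, it has no deficit, and every undominated profile has expected welfare at least
\[
\max_{\bA}\Big\{\frac{v(\bA)}{\ee\log_2n}-C(\bA)\Big\}.
\]
For auctions of $m\ge3$ items no bound on the population is needed, and the ratio is $\ee\log_2m$ (Theorem \ref{thm:main} and Corollary \ref{cor:auction}).
\item For subadditive costs and $\eps\in(0,1)$, the mechanism can instead be tuned to guarantee
\[
\max_{\bA}\big\{(1-2\eps)\,v(\bA)-5\eps^{-2}\ln(n/\eps)\,C(\bA)\big\}
\]
(Theorem \ref{thm:sub}). For fixed $\eps<1/2$, the order $\log n$ is necessary for mechanisms in the above class that have no deficit (Proposition \ref{prop:costlower}).
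\end{itemize}

The mechanism combines two ideas. First, it maximizes an $\ell_q$ norm of the bids, with $q$ slightly above $1$. As a result, every identity except possibly one pays a fixed share of its influence on the objective. Second, it sells that influence openly, through a \emph{boost} that a bidder may attach to each bundle. Any family of Sybils can then be replaced, at no loss to its owner, by one identity that reports her true valuation and bounded boosts. The bound on the boosts limits the damage to welfare.

For a permissionless community with subadditive costs, the conclusion is that nearly all the surplus can be obtained once the value of the services exceeds their cost by a large logarithmic factor.

\subsection{Organization of the paper}
Section \ref{sec:prelim} sets up the model and the solution concept. Section \ref{sec:limits} contains the negative results. Section \ref{sec:mech} defines and analyzes the mechanism, and does not depend on Section \ref{sec:limits}. Section \ref{sec:concl} discusses limitations and open problems. The appendix lists the notation and gives two compactness arguments.

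\subsection{Related work}
The closest work is \cite{Maz23}, from which we take the solution concept. For the Shapley value mechanism, that paper replaces a Sybil strategy by one truthful bid and small extra bids. Proposition \ref{prop:merge} plays the same role here. With verified identities, cost sharing goes back to Moulin and Shenker \cite{MS01}, and the social cost benchmark is due to Roughgarden and Sundararajan \cite{RS09}. Dobzinski et al.\ \cite{DMRS08} proved a logarithmic lower bound using equal-revenue distributions, which we also use. Dobzinski and Ovadia \cite{DO17} introduced combinatorial cost sharing, and made VCG recover costs by changing its objective.

Yokoo, Sakurai and Matsubara \cite{YSM04} showed that no efficient combinatorial auction is false-name-proof. Iwasaki et al.\ \cite{Iwa10} bounded the worst-case efficiency of deterministic false-name-proof auctions by $2/(m+1)$, under mild additional assumptions. Positive results for VCG under false names restrict either valuations or behavior. Alkalay-Houlihan and Vetta \cite{AV14} treat equilibria with nearly submodular bidders. Gafni and Tennenholtz \cite{GT23} obtain optimal welfare for general valuations on a discrete grid, for bidders who follow a strong form of risk aversion that excludes overbidding. Our agents may take any undominated gamble. Pan et al.\ \cite{PMSM24} characterize Sybil-proof mechanisms for one private good, and show that Bayesian Sybil-proofness allows more.

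Implementation in undominated strategies was studied by Jackson \cite{Jac92}, and was used for approximation with single-value bidders by Babaioff, Lavi and Pavlov \cite{BLP09}. Lemma \ref{lem:group} uses chains of dominations in the manner of Yamashita \cite{Yam15}, together with the revenue calculation of Myerson \cite{Mye81}. With all boosts equal to zero, our mechanism is maximal in distributional range \cite{DD09}. Giving up some welfare at random in order to extract a logarithmic share as revenue is a familiar idea; see Micali and Valiant \cite{MV07}. Boosts chosen by the seller appear in \cite{LS04}, and bidders pay for influence over a common decision in the menu auctions of \cite{BW86}. To our knowledge, the use of bidder-chosen boosts to dominate false names is new.

\section{Preliminaries}\label{sec:prelim}

\subsection{Goods, costs and welfare}
There are $m$ goods. Fix an integer $L\ge1$, which does not appear in any of our bounds. A \emph{bundle} is an element of $\X=\{0,\dots,L\}^m$. Bundles are ordered coordinatewise, and are added by $S\oplus T=\min\{S+T,L\}$ in each coordinate. A \emph{valuation} is a non-decreasing map $v:\X\to\Rp$ with $v(0)=0$. The \emph{cost function} is a non-decreasing map $C:\X\to[0,\infty]$ with $C(0)=0$. It is \emph{subadditive} if $C(S\oplus T)\le C(S)+C(T)$ for all $S,T$.

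An \emph{allocation} $\bA=(A_i)$ is a finite list of bundles. Its cost is $C(\bA)=C(\bigoplus_iA_i)$, its welfare is $v(\bA)-C(\bA)$, and it \emph{serves} those $i$ with $A_i\ne0$. The model includes the following settings.
\begin{itemize}
\item \emph{Combinatorial auctions.} Take $L=2$, with $C(S)=0$ if $S\le(1,\dots,1)$ and $C(S)=\infty$ otherwise.
\item \emph{Several public excludable goods.} Take $L=1$. Then $C$ is any monotone cost of the set of goods that are built. Steiner tree, facility location and set cover costs are subadditive examples.
\item \emph{Congestible goods.} For large $L$, the cost may depend on the number of users of each good, up to any finite capacity.
\item \emph{Competing clubs}, as in the DAO auctions of \cite{BGR23}. Take $L=1$, let good $g$ be access through club $g$, and make it infinitely costly to supply two different goods.
\end{itemize}

\subsection{Anonymous mechanisms and Sybil strategies}
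A \emph{mechanism} has a set of messages. Given a finite list of messages, one per identity, it returns a random allocation of finite cost and payments of finite expectation. Throughout the paper, mechanisms satisfy two conditions.
\begin{itemize}
\item \emph{Anonymity}: permuting the messages permutes the distribution of the outcome.
\item \emph{No positive transfers}: payments are non-negative.
\end{itemize}
A mechanism has \emph{no deficit} if the payments cover the cost.

A \emph{strategy} $s$ is a finite, possibly empty, list of messages. An agent receives the $\oplus$-sum of the bundles of her identities and makes all their payments. We write $u_v(s,t)$ for her expected value minus her expected payment, when her valuation is $v$ and $t$ is the list of all other messages. We write $\SW$ for the expected welfare of a strategy profile. It is computed from the true valuations, and from the cost of everything supplied to real and false identities alike. Payments are transfers and do not enter it.

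\subsection{Weak dominant strategy sets}
Write $s'\succeq_vs$ if $u_v(s',t)\ge u_v(s,t)$ for every finite list $t$. A strategy $s$ is \emph{undominated} if $s'\succeq_vs$ implies $s\succeq_vs'$. We use the terminology of \cite{Maz23}.

\begin{definition}
A set $B(v)$ of strategies is a \emph{subweak dominant strategy set} if for every strategy $s$ there is $s'\in B(v)$ with $s'\succeq_vs$. If the set of all undominated strategies has this property, it is called the \emph{weak dominant strategy set}.
\end{definition}

The existence of weak dominant strategy sets is the boundedness condition of \cite{Jac92}. It prevents a guarantee about undominated strategies from being vacuous. A truthful mechanism is \emph{Sybil welfare invariant} \cite{Maz23} if these sets exist and every profile drawn from them has at least the welfare of truthful play without Sybils.

Our positive results hold for every profile of undominated strategies. Our negative results hold even if the designer may choose any subweak dominant sets $B(v)$, and needs good welfare only on $\prod_iB(v_i)$.

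\section{Limits of mechanisms under Sybil strategies}\label{sec:limits}

\subsection{The VCG and potential mechanisms}
For one public excludable good of cost $1$, the potential mechanism serves a set $I$ of identities maximizing $\sum_{j\in I}b_j-\Hn_{|I|}$, where $\Hn_k$ is the $k$th harmonic number. Let $W$ be the maximum, and let $W_{-j}\ge0$ be the maximum without $j$. A winner $j$ pays $b_j-W+W_{-j}$. This is at least $b_j-W$. Comparing with the set $I\setminus\{j\}$ shows that it is also at least $1/|I|$.

\begin{proposition}\label{prop:fail}
Let $\eps\in(0,1)$, and fix any subweak dominant strategy sets.
\begin{enumerate}
\item In the VCG auction with two items, some profile from these sets has welfare $\eps$, while the optimum is $1$.
\item In the potential mechanism, the set of an agent with value $\eps$ contains a strategy that builds the good when she is the only agent.
\end{enumerate}
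Hence neither mechanism is Sybil welfare invariant. In the second case the social cost (cost plus unserved value) is $1/\eps$ times the optimum.
\end{proposition}

\begin{proof}
\textbf{VCG auction.} Agents $1$ and $2$ want only the pair of items, and value it at $\eps$ and $1$. Choose $t\in B(v_2)$ at least as good as the empty strategy. No identity in $t$ bids positively on a single item. Indeed, suppose its highest bid on one item is $\beta>0$. Against a bid $\beta/2$ on that item and a huge bid on the other, agent $2$ would pay at least $\beta/2$ for a worthless bundle.

Against $t$, agent $1$ can place a huge bid on each item, under two names. She then gets the pair and pays nothing. So some strategy in $B(v_1)$ gives her utility at least $\eps$ against $t$, and it must win the pair with probability one.

\textbf{Potential mechanism.} Let $t_k=(\frac12,\frac13,\dots,\frac1{k+1})$. If the strategy $(2,2)$ is played against $t_k$, everyone is served and $W=3-\frac1{k+2}$. Without one of the bids $2$ the maximum is $1$. So the agent pays $\frac2{k+2}$ in total.

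Choose $s\succeq(2,2)$ in her set, and let $z$ be its number of identities. Take $k$ with $\frac2{k+2}<\min\{\eps,\frac12,\frac3{k+z}\}$. In some outcome of $(s,t_k)$ she is served and pays at most $\frac2{k+2}$. Each winner pays at least $\frac1{k+z}$, so one or two of her identities win. Let $\beta$ be the sum of their bids, and suppose $i$ other bids win. Then
\[
0\le W\le\beta+(\Hn_{i+1}-1)-\Hn_{i+1}=\beta-1 .
\]
She pays at least $\beta-2W\ge2-\beta$, which forces $\beta>3/2=\Hn_2$. Therefore these bids build the good even when no other agent is present.
\end{proof}

\subsection{A logarithmic lower bound}
We first construct a group of agents that has a large total value but cannot be made to pay much. Fix an integer $h\ge1$ and put
\[
D=2^{3h},\qquad\mu=1+h/2,\qquad\eta=2^{-2h-1},\qquad\theta_l=2^l/D\quad(0\le l\le h).
\]
A \emph{group} consists of $D$ agents. Each has a fixed nonzero target bundle. She has value $\theta$ for any bundle containing it, and value $0$ otherwise. The values are independent, lie in $\{\theta_0,\dots,\theta_h\}$, and satisfy $\Pr[\theta\ge\theta_l]=2^{-l}$. Their sum has expectation $\mu$. The group \emph{wins} if some member receives her target.

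\begin{lemma}\label{lem:group}
Fix a mechanism and subweak dominant strategy sets. One can assign to each member and each of her values a strategy from the corresponding set, so that the following holds. Let the remaining messages have any finitely supported distribution, independent of the group's values, and let $P$ be the probability that the group wins. Then the group's expected payment is at most $2P+\eta$, and the expected value it receives is at most $(\mu+1)P+\eta$.
\end{lemma}

\begin{proof}
Fix a member. For value $\theta_0$, choose $s^0$ in her set at least as good as the empty strategy. For value $\theta_l$ with $l\ge1$, choose $s^l$ in her set at least as good as $s^{l-1}$.

Fix all other messages. Let $x_l$ be the probability that $s^l$ obtains the target, and let $u_l$ be its utility at value $\theta_l$. Then $u_0\ge0$ and
\[
u_l\ge u_{l-1}+(\theta_l-\theta_{l-1})x_{l-1}=u_{l-1}+\theta_{l-1}x_{l-1}.
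\]
For $l<h$ we have $\Pr[\theta>\theta_l]=\Pr[\theta=\theta_l]$. So her expected utility is at least $\sum_{l<h}\Pr[\theta=\theta_l]\theta_lx_l$, and her expected payment is at most $\Pr[\theta=\theta_h]\theta_hx_h$.

Let $X$ be the sum of the group's values, and $Z$ the sum of those equal to $\theta_h$. The group's expected payment is at most $\E[Z\mathbf 1_{\rm win}]\le2P+\E(Z-2)_+$. The expected value it receives is at most $\E[X\mathbf 1_{\rm win}]\le(\mu+1)P+\E(X-\mu-1)_+$. We have $\E Z=1$ and $\E X=\mu$, and both variances are at most $D\,\E\theta^2\le2^{h+1}/D=4\eta$. The inequality $(z-1)_+\le z^2/4$ now bounds both error terms by $\eta$.
\end{proof}

An attacker can imitate such groups cheaply. A single imitation proves little, because the mechanism may respond quite differently to a strategy that dominates it. Domination does preserve the attacker's utility, so we repeat the attack and let her gains accumulate.

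\begin{theorem}[Welfare lower bound]\label{thm:lower}
Consider an anonymous randomized auction for $m$ items with no positive transfers, together with subweak dominant strategy sets. If every profile from these sets has expected welfare at least $1/\alpha$ times the optimum, then $\alpha\ge\frac1{108}\log_2m$.
\end{theorem}

\begin{proof}
Let $h=\lfloor\frac16\log_2m\rfloor$. Since $\alpha\ge1$, we may assume $h\ge4$. Identify $D^2\le m$ of the items with the affine plane over the field with $D$ elements. Choose a set $G_0$ of $2^h$ parallel classes. To each class attach a group whose targets are its $D$ lines. All members of one group can be served together, whereas lines from different classes intersect. Members always play the strategies of Lemma \ref{lem:group}.

We construct sets $G_0\supset G_1\supset\dots\supset G_h$ with $|G_l|=2^{h-l}$, and strategies $f_l\in B(w_l)$. Here $w_l$ is the valuation equal to $4$ on bundles containing a line from a class in $G_0\setminus G_l$, and equal to $0$ elsewhere. In \emph{experiment $l$}, the agents are the groups in $G_l$ and one attacker, who has valuation $w_l$ and plays $f_l$. Let $U_l$ be her expected utility, and let $P_l$ be the sum of the winning probabilities of these groups. Put $\eta'=2^h\eta=2^{-h-1}$. The expected optimum is at least $\mu$, so Lemma \ref{lem:group} gives
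\begin{equation}\label{eq:lb}
\mu/\alpha\le4+(\mu+1)P_l+\eta'.
\end{equation}

Choose $f_0$ at least as good as the empty strategy, so that $U_0\ge0$. Given experiment $l<h$, define the \emph{gain} of a group as four times its winning probability minus its expected payment. By Lemma \ref{lem:group}, the gains sum to at least $2P_l-\eta'$. Let $H$ be the half of $G_l$ with the largest gains, and set $G_{l+1}=G_l\setminus H$.

Let an attacker with valuation $w_{l+1}$ face the groups in $G_{l+1}$. She can draw values for the members of the groups in $H$, and submit their strategies together with $f_l$. The messages are then distributed as in experiment $l$. She has value $4$ whenever the identities of $f_l$ hold a line from $G_0\setminus G_l$, and whenever a simulated group wins. These events are pairwise disjoint, because lines from different classes intersect. Her expected utility is therefore at least $U_l+P_l-\eta'/2$.

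Fix simulated values that achieve at least this average. Choose $f_{l+1}\in B(w_{l+1})$ at least as good as the resulting strategy. Then
\[
U_{l+1}\ge U_l+P_l-\eta'/2 .
\]
Payments are non-negative, so $U_h\le4$. Hence $P_l\le4/h+\eta'/2$ for some $l<h$. For this $l$, inequality \eqref{eq:lb} gives
\[
\mu/\alpha\le4+(2+8/h)+(2+h/4)2^{-h-1}\le9 .
\]
Thus $\alpha\ge(h+2)/18\ge\frac1{108}\log_2m$.
\end{proof}

The proof uses at most $2^{4h}+1$ agents, so the loss is also logarithmic in the number of agents. The same groups extend the cost-sharing lower bound of \cite{DMRS08} to our solution concept.

\begin{proposition}\label{prop:costlower}
Consider a mechanism for one public excludable good of positive finite cost, with no deficit in expectation. Suppose that with $n=2^{3h}$ agents it guarantees $\SW\ge\gamma v(\bA)-\beta C(\bA)$ for all $\bA$, on all profiles from some subweak dominant strategy sets. Then $\beta\ge\frac13\big(\gamma(1+\frac16\log_2n)-1\big)$.
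\end{proposition}

\begin{proof}
Scale the cost to $3$, and take one group whose members all want the good. No deficit and Lemma \ref{lem:group} give $3P\le2P+\eta$. So the expected welfare is at most $(\mu+2)\eta\le1$. Comparing with the allocation that serves everyone gives $\gamma\mu-3\beta\le1$.
\end{proof}

\section{The Boosted norm mechanism}\label{sec:mech}

The mechanism has two parameters, $r>1$ and $\kappa\ge1/\lambda$, where
\[
q=\frac r{r-1},\qquad\lambda=2^{1/r}-1\in\Big[\frac{\ln2}r,\,1\Big).
\]
A message is a pair of functions $b,d:\X\to\Rp$, the \emph{bid} and the \emph{boost}. The only constraint is that $\lambda d\le b^q$ on every bundle; in particular $b(0)$ may be positive. The \emph{score} and the \emph{net score} of the message are
\[
\sigma=b^q+(1-\lambda)d,\qquad\nu=\sigma-d=b^q-\lambda d .
\]
The constraint gives
\begin{equation}\label{eq:sandwich}
\nu\ge0\qquad\text{and}\qquad\lambda\sigma\le b^q\le\sigma .
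\end{equation}

\begin{tcolorbox}[title=Boosted norm mechanism,colback=white]
\textbf{Input}: a message $(b_j,d_j)$ from each identity $j$.
\begin{enumerate}
\item Choose uniformly at random an allocation $\bS=(S_j)$ maximizing
\[
\Big(\sum_j\sigma_j(S_j)\Big)^{1/q}-\kappa\,C(\bS).
\]
Let $W$ be the maximum, and put $N=(\sum_j\sigma_j(S_j))^{1/q}$.
\item For each $j$, let $W_j$ be the maximum of the same objective when the function $\sigma_j$ is replaced by $d_j$.
\item Put $x_j=(b_j(S_j)/N)^{q-1}$, or $x_j=0$ if $N=0$. Draw a single uniform $\xi\in(0,1]$. Identity $j$ receives $S_j$ if $\xi\le x_j$, and nothing otherwise.
\item Charge identity $j$ the amount $p_j=x_jb_j(S_j)-(W-W_j)$.
\end{enumerate}
\end{tcolorbox}

By \eqref{eq:sandwich}, we have $x_j\le1$ and $W\ge W_j$. The zero allocation shows that $W_j\ge0$.

We will often fix the maximizer chosen in step 1. If $N=0$, then $C(\bS)$, $W$, all $W_j$ and all payments are zero. If $N>0$, we may choose the unit of money so that $N=1$. Indeed, multiplying values, bids and costs by $\rho>0$, and boosts by $\rho^q$, preserves the allocation and multiplies the payments by $\rho$. When the maximizer is fixed, $b_j,d_j,\sigma_j,\nu_j$ without an argument are evaluated at the bundle of $j$. For $N=1$ we then have
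\begin{equation}\label{eq:norm}
\sum_j\sigma_j=1,\qquad W=1-\kappa C(\bS),\qquad x_jb_j=x_j^r=b_j^q=\nu_j+\lambda d_j .
\end{equation}

\subsection{Payments}
The first lemma shows that splitting a bid into many small ones does not make influence free.

\begin{lemma}\label{lem:pay}
Let $N=1$. Every identity pays $p_j\ge\lambda d_j$. If $\nu_j\le1/2$, then $p_j\ge\lambda\sigma_j$.
\end{lemma}

\begin{proof}
Evaluating the objective of step 2 at $\bS$ gives $W_j\ge(1-\nu_j)^{1/q}-\kappa C(\bS)$. By \eqref{eq:norm},
\[
p_j\ge\lambda d_j+g(\nu_j),\qquad\text{where }g(z)=(1-z)^{1/q}-(1-z).
\]
The function $g$ is concave on $[0,1]$, with $g(0)=g(1)=0$ and $g(1/2)=\lambda/2$. So $g\ge0$ on $[0,1]$, and $g(z)\ge\lambda z$ on $[0,1/2]$. Finally, $d_j+\nu_j=\sigma_j$.
\end{proof}

\begin{proposition}\label{prop:budget}
For every list of messages and every maximizer, $0\le p_j\le x_jb_j$ for all $j$, and $\sum_jp_j\ge C(\bS)$. Thus the mechanism makes no positive transfers and has no deficit in any realization.
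\end{proposition}

\begin{proof}
We may assume $N=1$. The bounds on $p_j$ follow from Lemma \ref{lem:pay} and $W\ge W_j$. Let $k$ have the largest net score. The net scores sum to at most $1$, so every $j\ne k$ has $\nu_j\le1/2$. These identities pay at least $\lambda(1-\sigma_k)$ together.

For $k$ we have two bounds: $p_k\ge b_k^q-1+\kappa C(\bS)$, because $W_k\ge0$, and $p_k\ge\lambda d_k$. Averaging them with weights $\lambda$ and $1-\lambda$ gives $p_k\ge\lambda(\sigma_k-1+\kappa C(\bS))$. The total is at least $\lambda\kappa C(\bS)\ge C(\bS)$. By monotonicity, $C(\bS)$ bounds the realized cost.
\end{proof}

One may instead charge $p_j/x_j$ only when $j$ is served. Expected utilities do not change, no identity ever pays more than its bid for what it receives, and costs are covered in expectation. In an auction, this version is individually rational and free of deficit in every realization.

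\subsection{Merging Sybil identities}
A strategy is \emph{canonical} for $v$ if it consists of one message $(v,d)$ with $d$ non-decreasing. Let $\K(v)$ be the set of these strategies. If the identity used is $j$, a canonical strategy has utility $W-W_j\ge0$, whichever maximizer is chosen.

Now fix a valuation $v$ and any strategy $s=((b_j,d_j))_{j\in J}$. We treat the empty strategy as the single message $(0,0)$. This is harmless: both give utility zero, and any maximizer extends to the extra identity by giving it the zero bundle. For an assignment $\bT=(T_j)_{j\in J}$ of bundles to the agent's identities, write $\oplus\bT=\bigoplus_{j\in J}T_j$ and
\[
\sigma(\bT)=\sum_{j\in J}\sigma_j(T_j),\qquad\delta(\bT)=\sigma(\bT)-\max_{j\in J}\nu_j(T_j)\ge0 .
\]
So $\delta(\bT)$ is a part of her score that survives step 2, whichever of her identities is being charged. Call $\bT$ \emph{safe} if $\lambda\delta(\bT)\le v(\oplus\bT)^q$. Define
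\[
d^*(S)=\max\{\delta(\bT):\bT\text{ is safe and }\oplus\bT\le S\},
\]
with $\max\emptyset=0$. This function is non-decreasing. Since $v$ is monotone, $\lambda d^*\le v^q$. Hence the \emph{merged strategy} $s^*=(v,d^*)$ lies in $\K(v)$. We denote its score by $\sigma^*$. Note that $s^*$ depends only on $s$ and $v$.

\begin{proposition}[Merging]\label{prop:merge}
For every valuation $v$ and every strategy $s$, we have $s^*\succeq_vs$. In particular, $\K(v)$ is a subweak dominant strategy set.
\end{proposition}

\begin{proof}
Fix the other messages $t$. For an assignment $\bR$ of bundles to their identities, let $\omega(\bR)$ be its total score. Put
\[
Q=\max_{\bT,\bR}\Big\{\big(\delta(\bT)+\omega(\bR)\big)^{1/q}-\kappa C(\bT,\bR)\Big\}\ge0 .
\]

\textbf{Step 1: comparison with $Q$.} For $j\in J$, replacing $\sigma_j$ by $d_j$ leaves the agent with score $\sigma(\bT)-\nu_j(T_j)\ge\delta(\bT)$. Hence
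\begin{equation}\label{eq:Q1}
W_j(s,t)\ge Q\qquad\text{for all }j\in J .
\end{equation}
On the other hand, for each bundle $S$ there is an assignment $\bT$ with $\oplus\bT\le S$ and $\delta(\bT)\ge d^*(S)$. If $d^*(S)=0$, the zero assignment will do. As $C$ is monotone, the maximum in step 2 for the single identity of $s^*$ is at most $Q$. Therefore
\begin{equation}\label{eq:Q2}
u_v(s^*,t)\ge W(s^*,t)-Q .
\end{equation}

\textbf{Step 2: the utility of the Sybils.} Fix a maximizer $(\bT,\bR)$ at $(s,t)$, and let $\bar u$ be the agent's expected utility given this choice. Abbreviate
\[
w=v(\oplus\bT),\quad\delta=\delta(\bT),\quad\omega=\omega(\bR),\quad c=\kappa C(\bT,\bR),\quad\Gamma=\omega+(1-\lambda)\delta .
\]
We claim that
\begin{equation}\label{eq:key}
\bar u\le(w^q+\Gamma)^{1/q}-c-Q .
\end{equation}
If $N=0$, then $\bar u=c=0$, and $Q=0$ by \eqref{eq:Q1}, so the claim holds.

Otherwise let $N=1$. Let $k\in J$ have the largest net score in $J$. Then $1=\omega+\nu_k+\delta$, and so
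\begin{equation}\label{eq:gamma}
\nu_k+\lambda\delta=1-\Gamma .
\end{equation}
By \eqref{eq:norm} and \eqref{eq:Q1}, identity $k$ pays at least $\nu_k+\lambda d_k-(1-c)+Q$. Every other $j\in J$ has $\nu_j\le1/2$, so it pays at least $\lambda\sigma_j$ by Lemma \ref{lem:pay}. Since $\delta=d_k+\sum_{j\in J\setminus\{k\}}\sigma_j$, we obtain
\begin{equation}\label{eq:payments}
\sum_{j\in J}p_j\ge\nu_k+\lambda\delta-1+c+Q=c+Q-\Gamma .
\end{equation}
Every $j\in J$ has $\nu_j\le\nu_k$ and $d_j\le\delta$. By \eqref{eq:norm} and \eqref{eq:gamma}, this gives $x_j^r\le1-\Gamma$. All identities share the draw $\xi$, so the agent receives nothing when $\xi>(1-\Gamma)^{1/r}$. Otherwise she receives at most $\oplus\bT$. Her expected value $y$ thus satisfies
\begin{equation}\label{eq:value}
y\le(1-\Gamma)^{1/r}w .
\end{equation}
H\"older's inequality with exponents $r$ and $q$ gives
\begin{equation}\label{eq:holder}
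(1-\Gamma)^{1/r}w+\Gamma=(1-\Gamma)^{1/r}w+\Gamma^{1/r}\Gamma^{1/q}\le(w^q+\Gamma)^{1/q}.
\end{equation}
Together, \eqref{eq:payments}, \eqref{eq:value} and \eqref{eq:holder} prove \eqref{eq:key}.

\textbf{Step 3: conclusion.} If $\bT$ is not safe, then $w^q+\Gamma<\delta+\omega$. By \eqref{eq:key} and the definition of $Q$, we get $\bar u<0\le u_v(s^*,t)$.

If $\bT$ is safe, then $w^q+(1-\lambda)\delta\le\sigma^*(\oplus\bT)$. At $(s^*,t)$, the allocation $(\oplus\bT,\bR)$ has the same cost as $(\bT,\bR)$. Using \eqref{eq:Q2},
\begin{equation}\label{eq:chain}
\bar u\le(w^q+\Gamma)^{1/q}-c-Q\le W(s^*,t)-Q\le u_v(s^*,t).
\end{equation}
Averaging over the maximizers finishes the proof.
\end{proof}

So an agent never needs a second identity or a false valuation. Her only strategic choice is the boost. The next lemma follows by compactness, and is proved in the appendix.

\begin{lemma}\label{lem:exist}
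For every strategy $s$ there is an undominated $z\in\K(v)$ with $z\succeq_vs$. In particular, the weak dominant strategy set exists for every valuation.
\end{lemma}

An undominated strategy need not be canonical. It might give its owner the same payoffs as a canonical one while affecting other agents differently. We now show that this cannot harm the guarantee. Call $s$ \emph{regular} if $u_v(s,t)=u_v(s^*,t)$ for all $t$. Undominated strategies are regular by Proposition \ref{prop:merge}. Canonical strategies are regular because they satisfy $s^*=s$.

\begin{lemma}\label{lem:regular}
Let $s$ be regular for $v$, and let $t$ be any list of messages.
\begin{enumerate}
\item $W(s,t)=W(s^*,t)$.
\item At every maximizer $(\bT,\bR)$ we have $\sigma(\bT)\le\sigma^*(\oplus\bT)$. If $N>0$, the agent's expected value is $v(\oplus\bT)^q/N^{q-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We keep the notation of the previous proof. Each maximizer is chosen with positive probability, so regularity forces $\bar u=u_v(s^*,t)$ at each of them. Hence $\bT$ is safe and \eqref{eq:chain} holds with equality throughout. In particular,
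\begin{equation}\label{eq:tight}
(w^q+\Gamma)^{1/q}-c=W(s^*,t).
\end{equation}
If $N=1$, then \eqref{eq:value} and \eqref{eq:holder} are equalities too.

Suppose first that $\omega>0$, and normalize $N=1$. Equality in \eqref{eq:holder} means that $(w^q,\Gamma)$ is proportional to $(1-\Gamma,\Gamma)$. As $\Gamma>0$, this gives $w^q+\Gamma=1$. Then \eqref{eq:tight} reads $W(s,t)=W(s^*,t)$.

For general $t$, add to $t$ an identity with constant bid $\zeta>0$ and zero boost. Now $\omega>0$ at every maximizer, so the two maxima agree for the enlarged list. Each is a maximum of finitely many continuous functions of $\zeta$, and at $\zeta=0$ the extra identity does not affect it. Letting $\zeta\to0$ proves part 1.

Return to the original $t$. Since $W(s,t)=N-c$, part 1 and \eqref{eq:tight} give $w^q+\Gamma=N^q=\sigma(\bT)+\omega$. Thus $\sigma(\bT)=w^q+(1-\lambda)\delta$, which is at most $\sigma^*(\oplus\bT)$ because $\bT$ is safe. If $N=1$, equality in \eqref{eq:value} gives $y=(w^q)^{1/r}w=w^q$. Undoing the normalization proves part 2.
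\end{proof}

\subsection{Welfare guarantees}
Suppose each agent $i$ plays a regular strategy $s_i$. Let $s_i^*=(v_i,d_i^*)$ be its merged strategy, with score $\sigma_i^*$. For an allocation $\bA$ to the real agents, put
\[
\Phi(\bA)=\Big(\sum_i\sigma_i^*(A_i)\Big)^{1/q}-\kappa C(\bA),\qquad V(\bA)=\Big(\sum_iv_i(A_i)^q\Big)^{1/q}.
\]
If $\bA$ serves at most $n$ agents, H\"older's inequality gives
\begin{equation}\label{eq:lq}
V(\bA)\ge n^{-1/r}v(\bA).
\end{equation}
Fix the maximizer chosen by the mechanism. From now on, $\bS=(S_i)$ is the allocation obtained by adding up the bundles it assigns to each real agent's identities. Let $Y$ be the agents' total expected value given this maximizer. The conditional expected welfare is at least $Y-C(\bS)$.

\begin{proposition}\label{prop:profile}
The allocation $\bS$ maximizes $\Phi$, and $N^q=\sum_i\sigma_i^*(S_i)$. Moreover,
\[
\lambda N^q\le V(\bS)^q,\qquad Y\ge\lambda N,\qquad Y\ge\lambda^{1/r}V(\bS).
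\]
\end{proposition}

\begin{proof}
Applying Lemma \ref{lem:regular}(1) to one agent at a time shows that $W=\max\Phi$. By Lemma \ref{lem:regular}(2), $N^q\le\sum_i\sigma_i^*(S_i)$, so $\Phi(\bS)\ge N-\kappa C(\bS)=W$. Both inequalities must therefore be equalities.

By \eqref{eq:sandwich}, $\lambda N^q\le V(\bS)^q\le N^q$. If $N=0$ the remaining claims are trivial. Otherwise Lemma \ref{lem:regular}(2) gives $Y=V(\bS)^q/N^{q-1}$. Substituting $V(\bS)^q\ge\lambda N^q$ gives the first bound on $Y$. Substituting $N\le\lambda^{-1/q}V(\bS)$ gives the second.
\end{proof}

\begin{theorem}[Arbitrary costs]\label{thm:main}
Let $n\ge3$, $r=\ln n$ and $\kappa=1/\lambda$. For every cost function and every profile of valuations, each profile of undominated (or, more generally, regular) strategies of the Boosted norm mechanism satisfies
\[
\SW\ge\frac{v(\bA)}{\ee\log_2n}-C(\bA)
\]
for every allocation $\bA$ that serves at most $n$ agents.
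\end{theorem}

\begin{proof}
Fix the maximizer. By Proposition \ref{prop:profile}, \eqref{eq:sandwich} and \eqref{eq:lq},
\[
Y-C(\bS)\ge\lambda N-C(\bS)=\lambda\Phi(\bS)\ge\lambda\Phi(\bA)\ge\lambda V(\bA)-C(\bA)\ge\lambda n^{-1/r}v(\bA)-C(\bA).
\]
Finally, $n^{-1/r}=1/\ee$ and $\lambda\ge(\ln2)/r=1/\log_2n$.
\end{proof}

A feasible allocation of $m$ items serves at most $m$ agents. Taking $n=m$ and using Lemma \ref{lem:exist} and Theorem \ref{thm:lower}, we obtain the following.

\begin{corollary}\label{cor:auction}
Consider combinatorial auctions with $m\ge3$ items, arbitrary monotone valuations and an unknown number of bidders. Among anonymous randomized mechanisms with no positive transfers that have weak dominant strategy sets, the optimal welfare approximation under undominated Sybil strategies is $\Theta(\log m)$. It lies between $\frac1{108}\log_2m$ and $\ee\log_2m$.
\end{corollary}

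In an auction, a boost can displace a more valuable allocation. With subadditive costs the mechanism can supply both allocations, and this moves the logarithm from the value to the cost.

\begin{theorem}[Subadditive costs]\label{thm:sub}
Let $C$ be subadditive, $n\ge3$ and $\eps\in(0,1)$. Set $r=3\eps^{-1}\ln(n/\eps)$ and $\kappa=1/(\eps\lambda)$. For every profile of valuations, each profile of undominated (or, more generally, regular) strategies satisfies
\[
\SW\ge(1-2\eps)\,v(\bA)-\frac{5\ln(n/\eps)}{\eps^2}\,C(\bA)
\]
for every allocation $\bA$ that serves at most $n$ agents.
\end{theorem}

\begin{proof}
Fix the maximizer, and assume $C(\bA)<\infty$. We first show that
\begin{equation}\label{eq:sub}
\lambda^{1/r}\big(V(\bA)-V(\bS)\big)\le\kappa C(\bA).
\end{equation}
We may assume $\Delta=V(\bA)^q-V(\bS)^q>0$. The allocation $(S_i\oplus A_i)_i$ costs at most $C(\bS)+C(\bA)$. Since $v_i$ and $d_i^*$ are non-decreasing, its total score is at least
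\[
\sum_i\big(v_i(A_i)^q+(1-\lambda)d_i^*(S_i)\big)=N^q+\Delta .
\]
As $\bS$ maximizes $\Phi$, it follows that $\kappa C(\bA)\ge(N^q+\Delta)^{1/q}-N$. The map $z\mapsto(z+\Delta)^{1/q}-z^{1/q}$ is decreasing, and $N^q\le V(\bS)^q/\lambda$. Hence
\[
\kappa C(\bA)\ge\lambda^{-1/q}\Big[\big((1-\lambda)V(\bS)^q+\lambda V(\bA)^q\big)^{1/q}-V(\bS)\Big]\ge\lambda^{1-1/q}\big(V(\bA)-V(\bS)\big),
\]
where the last step uses the concavity of $z^{1/q}$. This proves \eqref{eq:sub}.

Proposition \ref{prop:profile}, \eqref{eq:sub} and \eqref{eq:lq} give $Y\ge(\lambda/n)^{1/r}v(\bA)-\kappa C(\bA)$. Also $W\ge0$, so $C(\bS)\le N/\kappa=\eps\lambda N\le\eps Y$. Therefore
\[
Y-C(\bS)\ge(1-\eps)Y\ge(1-\eps)(\lambda/n)^{1/r}v(\bA)-\kappa C(\bA).
\]
Put $\ell=\ln(n/\eps)>1$. We have $1/\lambda\le r/\ln2\le5\ell/\eps$, so $\kappa\le5\ell/\eps^2$. Moreover $\ln(n/\lambda)\le\ell+\ln(5\ell)\le3\ell=\eps r$. Thus $(\lambda/n)^{1/r}\ge\ee^{-\eps}\ge1-\eps$, and the theorem follows.
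\end{proof}

\begin{observation}
The parameter $n$ counts real agents in the benchmark, and never identities. If costs take values in $\{0,\infty\}$ and no bound on the population is known, draw $r=2^k$ with probability $\frac1{k(k+1)}$ for $k\ge1$. Announce it before the bidding, and use $\kappa=1/\lambda$. By the proof of Theorem \ref{thm:main}, with $n\ge3$ agents the least $k$ such that $2^k\ge\ln n$ yields a $1/(2\ee\log_2n)$ fraction of the optimum. So one mechanism has ratio $O(\log n\,(\log\log n)^2)$ for all $n$ at once.
\end{observation}

If the designer knows the agents' beliefs, she can choose the boosts for them. This gives Bayesian Sybil-proofness, as considered in \cite{PMSM24}, even for correlated valuations and a random population. The proof is in the appendix.

\begin{corollary}\label{cor:bayes}
Let $\mathcal V$ be a finite set of valuations. For each $v\in\mathcal V$, fix a finitely supported belief about the list of the other agents' valuations, all of which lie in $\mathcal V$. There is a direct mechanism with no deficit in which reporting truthfully under one identity is a best response, among all Sybil strategies, to the others doing the same. It has the guarantee of Theorem \ref{thm:main} at every truthful profile. For subadditive costs, it can be given the guarantee of Theorem \ref{thm:sub} instead.
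\end{corollary}

\section{Conclusion}\label{sec:concl}
For risk-neutral bidders who avoid dominated strategies, free identities cost a factor $\Theta(\log m)$ in combinatorial auctions, within the class of mechanisms in Corollary \ref{cor:auction}. In cost sharing with subadditive costs and a known bound on the population, one can keep all but a small fraction of the value, up to an additive logarithmic multiple of the cost.

The results have limits. They are worst-case guarantees, and we do not claim Sybil welfare invariance instance by instance. Theorem \ref{thm:sub} does not give a multiplicative approximation to the social cost, because of the term $2\eps\,v(\bA)$. The mechanism may collect more than the cost. It also solves its optimization problems exactly; in an auction these are winner determination problems, as for VCG. Finally, it uses a lottery and relies on risk neutrality.

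We leave three questions open. Can a deterministic auction achieve a polylogarithmic ratio under undominated Sybil strategies? What is the sharp constant in Corollary \ref{cor:auction}? For which costs can the term $2\eps\,v(\bA)$ be removed?

\appendix
\section{Appendix}

\subsection{Notation}
\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\X$, $\oplus$ & Bundles and their addition\\
$v(\bA)$, $C(\bA)$ & Total value and cost of an allocation\\
$\succeq_v$ & At least as good against every list of other messages\\
$q$, $r$ & Conjugate exponents, $1/q+1/r=1$\\
$\lambda$, $\kappa$ & The constant $2^{1/r}-1$ and the weight on the cost\\
$b$, $d$, $\sigma$, $\nu$ & Bid, boost, score and net score\\
$W$, $W_j$ & Maxima in steps 1 and 2 of the mechanism\\
$N$ & The $q$th root of the chosen total score\\
$\K(v)$, $s^*$ & Canonical strategies and the merged strategy\\
\hline
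\end{tabular}
\end{center}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
As in \cite{Maz23}, we combine compactness with Zorn's lemma. The set $\K(v)$ is compact, since $\X$ is finite and $0\le d\le v^q/\lambda$. For each $t$, the utility $u_v(z,t)=W-W_j$ is continuous in $z\in\K(v)$. So for every strategy $a$, the set $F_a=\{z\in\K(v):z\succeq_va\}$ is compact. It is nonempty by Proposition \ref{prop:merge}.

As $z$ ranges over a chain in $F_s$, the sets $F_z\subseteq F_s$ are nested, compact and nonempty. Any point of their intersection is an upper bound for the chain. By Zorn's lemma, $F_s$ has a maximal element $z$ for the preorder $\succeq_v$.

Suppose $a\succeq_vz$ for some strategy $a$. Then $a^*\in F_s$ and $a^*\succeq_va\succeq_vz$. Maximality gives $z\succeq_va^*\succeq_va$. Hence $z$ is undominated among all strategies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bayes}]
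Let $\mathcal P$ be the set of tuples $\pi=(\pi_v)_{v\in\mathcal V}$, where $\pi_v$ is a probability measure on $\K(v)$. It is convex, and compact in the weak topology. Suppose the other agents draw their messages independently according to $\pi$ and their valuations. The expected utility of $z\in\K(v)$ under the belief of $v$ is continuous in $(z,\pi)$, because $W-W_j$ is jointly continuous in the messages and the belief has finite support.

The best-response correspondence on $\mathcal P$ therefore has nonempty convex values and a closed graph. Every such correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point \cite{Gli52}. Let $\pi$ be one.

The direct mechanism replaces each report $v\in\mathcal V$ by an independent draw from $\pi_v$, and any other report $v$ by $(v,0)$. It then runs the Boosted norm mechanism. Any deviation, with any number of identities, induces a random strategy in that mechanism. By Proposition \ref{prop:merge}, each realization is no better than some strategy in $\K(v)$, and hence no better than $\pi_v$. Truthful reports produce canonical profiles, so Proposition \ref{prop:budget} and the welfare theorems apply.
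\end{proof}

\end{document}
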